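# A Short Proof of the Learning Guarantee for Markov Persuasion in Online Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Federated Learning (OFL), a server can attract clients with both payments and information. The MOVE algorithm (Anonymous, 2026) learns to combine the two in an unknown Markov environment, with payment pseudo regret and constraint violations of order $\widetilde O(N^2|\mathcal X|\sqrt{Tm\log(1/\delta)})+O(Th)$. We give a simpler, self-contained proof of this guarantee for the unchanged algorithm and under the same assumptions. A greedy matching at each state handles pairwise support, the error in the prior, and discretization together. The objective and both constraints, including their uncertainty bonuses, are then written as expectations of bounded functions of an episode's path. Two uses of one telescoping inequality replace all occupancy recursions, and one use of Azuma's inequality replaces the dyadic counting argument. The resulting bound has explicit constants and holds without cancellation between episodes.

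## 1 Introduction

An OFL server meets clients one at a time and knows more than they do about the cost of communication. Its rewards and signals determine who participates, and participation changes the network that later clients face. Anonymous (2026) models this interaction as Markov persuasion and proposes MOVE, which plans optimistically over a grid of rewards and posteriors. Theorem 2 of that paper bounds the algorithm's payment pseudo regret and its violations of two constraints.

Three features complicate the usual analysis of optimistic learning. *(i) Prior dependent responses.* Clients interpret signals through an estimated prior, so the same signal induces different behavior in different episodes. *(ii) Restricted posteriors.* The planner may use only grid posteriors supported on at most two conditions, whereas the benchmark is unrestricted. *(iii) Planning dependent bonuses.* The bonus is averaged in the planning model, while observations come from the true one. The original proof treats these features separately and propagates each error through the episode.

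We resolve the first two at a single state, before considering any dynamics. We resolve the third by including the bonus in the function whose expectation is compared. Our contributions are:

- We construct a grid approximation of any signaling rule under a new prior by matching low cost conditions with high cost conditions and revealing the remainder.
- We reduce the analysis to two comparisons of path laws, each of which covers payment, participation, and Bayes benefit at once.
- We recover the full guarantee with explicit constants, even when only the positive part of each episode's excess is counted.

## 2 Related Work

**Markov Persuasion.** Wu et al. (2022) studied learning in a Markov extension of Bayesian persuasion (Kamenica & Gentzkow, 2011). Bacchiocchi et al. (2025) obtained a rate of the present form under full feedback, using an inductive bound on occupancy errors. Their receivers follow recommendations, so features (i) and (ii) do not arise. To our knowledge, the only earlier proof of the MOVE guarantee is that of Anonymous (2026). We take the model, the algorithm, the splitting between adjacent grid points, and the confidence argument from that paper, but assume none of its results.

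**Pairwise Signals.** A centered distribution is a mixture of centered distributions on at most two points; see Pinelis (2009) for this classical fact. Kolotilin et al. (2023) showed that pairwise signals suffice in a broad class of persuasion problems. Zu et al. (2021) revealed leftover probability mass to build signaling rules that are robust to the prior. Our matching combines these ideas. It runs the two point decomposition around a value that need not be the mean, and the remainder measures the error exactly.

**Optimistic Learning.** Lemma 1 is a path form of the simulation lemma (Kearns & Singh, 2002; Foster & Rakhlin, 2023). Changes of measure on whole paths also appear in Foster et al. (2021) and arXiv:2612.39355. Lemma 3 uses the concentration argument of Weissman et al. (2003) and the standard combination of visit counting with Azuma's inequality (Jaksch et al., 2010; Rosenberg & Mansour, 2019). Efroni et al. (2020) analyzed optimism for constrained MDPs without cancellation. Table 1 shows how our proof differs from the original.

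*Table 1: Comparison of the two proofs. References in the middle column are to the original paper.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Benchmark | Existence by compactness (A.1) | Infimum over feasible mechanisms |
| Comparator | Extreme points, posterior sensitivity, then rounding (A.2, A.5, A.6) | One construction at each state |
| Dynamics | Four occupancy comparisons and two recursions for Bayes benefit (A.5–A.7) | One inequality, used twice |
| Bonus | Two separate transfers (Eqs. 39, 58) | Included in the path function |
| Summation | Dyadic bins, a supermartingale per bin, and a case split (A.7) | Visit counting and one martingale |

## 3 OFL Participation Control

### 3.1 System Model

There are $T$ episodes with at most $N$ arrivals each. The finite state space $\mathcal X$ is the disjoint union of nonempty layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_{N-1}$, so $N\le|\mathcal X|$. A set $\Omega$ contains $m$ communication conditions with known costs $\kappa(\tau)$. For a distribution $\mu$ on $\Omega$, write $\kappa(\mu):=\sum_\tau\mu(\tau)\kappa(\tau)$, and let $\Delta_\kappa:=\max_\tau\kappa(\tau)-\min_\tau\kappa(\tau)$.

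A *mechanism* $\pi=(\gamma,\rho)$ consists of a reward $\gamma\in[\underline\gamma,\overline\gamma]\subset[0,\infty)$, where $\overline\gamma>0$, and a signaling rule $\rho_x(s\mid\tau)$ at each state. The server also publishes priors $b=(b_x)$.

At $x\in\mathcal X_n$, a condition $\tau\sim\lambda_x$ and a signal $s\sim\rho_x(\cdot\mid\tau)$ are drawn. The client computes the posterior expected cost $\bar\kappa_{x,s}$ from $b_x$. If $s$ has probability zero under $b_x$, we assign it any cost in the range $[\min\kappa,\max\kappa]$. The client participates ($a=1$) with known probability $p(\gamma,\bar\kappa_{x,s})$ and otherwise declines ($a=0$). The next state is drawn from $P(\cdot\mid x,\tau,a)$ on $\mathcal X_{n+1}\cup\{x_\dagger\}$, where $x_\dagger$ is terminal and $\mathcal X_N:=\emptyset$. Both $\lambda$ and $P$ are unknown.

**Assumption 1.** *The response satisfies $|p(\gamma,\bar\kappa)-p(\gamma',\bar\kappa')|\le L_p(|\gamma-\gamma'|+|\bar\kappa-\bar\kappa'|)$.*

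This assumption is in force throughout. Set $c_\kappa:=1+2L_p\Delta_\kappa$.

### 3.2 Problem Formulation

An episode produces a *path* $(x_0,\tau_0,a_0,x_1,\dots)$, which does not record signals. Sums over $n$ along a path run over its arrivals. The expected arrivals, participation, payment, and Bayes benefit residual are

$$A:=\mathbb E\sum_n1,\qquad J:=\mathbb E\sum_na_n,\qquad C:=\gamma J,\qquad B:=\gamma\,\mathbb E\sum_n\big[a_n-p(\gamma,\kappa(b_{x_n}))\big].$$

Given $q_{\min}\in[0,1]$, a mechanism is *feasible* if $J\ge q_{\min}A$ and $B\le0$ when the true prior is published. Let $C^*$ be the infimum of $C$ over feasible mechanisms. The model includes the service attainability condition $p(\overline\gamma,\kappa(\lambda_x))\ge q_{\min}$ for all $x$, so paying $\overline\gamma$ and disclosing nothing is feasible.

Let $\bar A_t,\bar J_t,\bar C_t,\bar B_t$ be these quantities for episode $t$ as executed, conditional on the past and with the prior actually published. The performance measures are

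$$R_T:=\sum_{t=1}^T(\bar C_t-C^*),\qquad V_T^{\mathrm P}:=\Big[\sum_{t=1}^T(q_{\min}\bar A_t-\bar J_t)\Big]_+,\qquad V_T^{\mathrm B}:=\Big[\sum_{t=1}^T\bar B_t\Big]_+.$$

## 4 Path Framework for Learning Markov Persuasion

This section states the three lemmas of the proof and expresses MOVE in terms of paths.

### 4.1 Path Formulation

For a reward $\gamma$ and published prior $b$, define three *scores* of a path:

$$F^{\mathrm C}:=\frac{\gamma}{\overline\gamma}\sum_na_n,\qquad F^{\mathrm P}:=\sum_n\frac{q_{\min}-a_n}{1+q_{\min}},\qquad F^{\mathrm B}:=\frac{\gamma}{\overline\gamma}\sum_n\big[a_n-p(\gamma,\kappa(b_{x_n}))\big].\tag{1}$$

Their expectations are $C/\overline\gamma$, $(q_{\min}A-J)/(1+q_{\min})$, and $B/\overline\gamma$. Each arrival contributes a number in $[-1,1]$ to each score.

Let $\beta(\gamma,\bar\kappa)$ be the Bernoulli law with mean $p(\gamma,\bar\kappa)$. When conditions at $x$ are drawn from $\nu_x$, the pair $(\tau,a)$ has law

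$$g_x(\tau,a)=\nu_x(\tau)\sum_s\rho_x(s\mid\tau)\,\beta(\gamma,\bar\kappa_{x,s})(a).\tag{2}$$

These local laws and the transition kernel determine the law of the path.

**Lemma 1.** *Let $\mathbb E$ and $\mathbb E'$ be expectations over paths generated by $(g,P)$ and $(g',P')$. If a path function $f$ takes values in an interval of length $D$, then*

$$|\mathbb Ef-\mathbb E'f|\le\frac D2\,\mathbb E\sum_n\Big(\|g_{x_n}-g'_{x_n}\|_1+\|(P-P')(\cdot\mid x_n,\tau_n,a_n)\|_1\Big).$$

The left side is symmetric, so we may choose which of the two laws averages the local errors.

### 4.2 Markov Signaling Design

Fix $h>0$. The finite reward grid $\Gamma_h\subset[\underline\gamma,\overline\gamma]$ has a point within $h$ of every reward. The finite posterior grid $\mathcal Q_h$ contains all point masses. For every two conditions with different costs, it also subdivides the segment between their point masses so that adjacent points differ by at most $h$ in expected cost.

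Benchmark mechanisms may be assumed to use finitely many signals. Indeed, their local law $g_x$ is an average of the product laws $\mu\otimes\beta(\gamma,\kappa(\mu))$, which form a compact subset of $\mathbb R^{2m}$. By Carathéodory's theorem, $g_x$ is a finite convex combination of them. The posteriors in this combination average to $\lambda_x$, so they define a finite signaling rule with the same $g_x$.

**Lemma 2.** *Let $g$ be the local law of a reward $\gamma$ and signaling rule $\rho$ when $\nu$ is both the true and the published prior. For every prior $\widehat\nu$ and reward $\widehat\gamma$ with $|\widehat\gamma-\gamma|\le h$, there is a distribution $\phi$ on $\mathcal Q_h$ with mean $\widehat\nu$ such that $\widehat g:=\sum_\mu\phi(\mu)\,\mu\otimes\beta(\widehat\gamma,\kappa(\mu))$ satisfies*

$$\|\widehat g-g\|_1\le c_\kappa\|\widehat\nu-\nu\|_1+4L_ph.$$

The lemma allows zero prior probabilities and tied costs. Its output already lies on the grid, so no later rounding is needed.

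### 4.3 Online Environment Estimation

Let $\mathsf N_t(\cdot)$ count visits before episode $t$. Put $\ell_0:=\log(16T|\mathcal X|m/\delta)$ and $\ell:=\ell_0+\log2$. For $x\in\mathcal X_n$, MOVE uses

$$\begin{aligned}
\widehat\lambda_{t,x}(\tau)&:=\frac{\mathsf N_t(x,\tau)+1}{\mathsf N_t(x)+m},&
\eta_t(x)&:=\min\Big\{2,\sqrt{\tfrac{2m\ell_0}{1\vee\mathsf N_t(x)}}+\tfrac{2m}{\mathsf N_t(x)+m}\Big\},\\
\widehat P_t(x'\mid x,\tau,a)&:=\frac{\mathsf N_t(x,\tau,a,x')}{1\vee\mathsf N_t(x,\tau,a)},&
\epsilon_t(x,\tau,a)&:=\min\Big\{2,\sqrt{\tfrac{2(|\mathcal X_{n+1}|+1)\ell}{1\vee\mathsf N_t(x,\tau,a)}}\Big\}.
\end{aligned}$$

In the last layer, termination is certain, and MOVE instead sets $\widehat P_t=P$ and $\epsilon_t=0$. The set $\mathcal P_t$ consists of the transition kernels whose rows lie within $\epsilon_t$ of those of $\widehat P_t$ in $L_1$ distance.

Define the *uncertainty* of a path by

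$$W_t:=\sum_n\big[c_\kappa\eta_t(x_n)+2\epsilon_t(x_n,\tau_n,a_n)\big]\in[0,6c_\kappa N].\tag{3}$$

Let $\bar{\mathbb E}_t$ denote expectation over the executed path of episode $t$, given the past and the chosen mechanism.

**Lemma 3.** *However the server chooses its mechanisms, with probability at least $1-\delta$,*

$$\|\widehat\lambda_{t,x}-\lambda_x\|_1\le\eta_t(x)\quad\text{and}\quad P\in\mathcal P_t\qquad\text{for all }t,x,\tag{4}$$

*and*

$$\sum_{t=1}^T\bar{\mathbb E}_tW_t\le50\,c_\kappa|\mathcal X|\sqrt{Tm\ell}.\tag{5}$$

### 4.4 Online Learning with MOVE

A *plan* for episode $t$ consists of a reward in $\Gamma_h$, a kernel $\widetilde P\in\mathcal P_t$, and, at each state, a distribution $\phi_x$ on $\mathcal Q_h$ with mean $\widehat\lambda_{t,x}$. Its signaling rule is

$$\rho_x(\mu\mid\tau):=\phi_x(\mu)\mu(\tau)/\widehat\lambda_{t,x}(\tau).\tag{6}$$

The mean condition makes this a probability distribution, and Bayes' rule shows that signal $\mu$ has posterior $\mu$ under $\widehat\lambda_{t,x}$. Let $\widehat{\mathbb E}$ denote expectation when the plan runs in the model $(\widehat\lambda_t,\widetilde P)$ with $\widehat\lambda_t$ published. Let $\widehat F^k$ be the scores (1) for the plan's reward and this prior.

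The linear programs of Anonymous (2026) encode a plan by the flows $\widehat q(x)\phi_x(\mu)$ and $\widehat q(x,\tau,a)\widetilde P(x'\mid x,\tau,a)$, where $\widehat q$ denotes visit probabilities in the planning model. Normalizing the flows returns the plan, with any admissible choice where a flow vanishes. Their bonus is

$$\mathfrak b_t(\widehat q)=Nc_\kappa\sum_x\widehat q(x)\eta_t(x)+2N\sum_{x,\tau,a}\widehat q(x,\tau,a)\epsilon_t(x,\tau,a)=N\,\widehat{\mathbb E}W_t.$$

After division by $\overline\gamma$ or $1+q_{\min}$, their planning problem (Eqs. 10–12 there, minimized over $\Gamma_h$) is therefore exactly

$$\mathbf{P3}:\quad\min_{\text{plans}}\ \widehat{\mathbb E}[\widehat F^{\mathrm C}-NW_t]\quad\text{s.t.}\quad\widehat{\mathbb E}[\widehat F^k-NW_t]\le\sigma_kh,\quad k\in\{\mathrm P,\mathrm B\}.$$

With $K_{\mathfrak b}:=8N^3L_p(3+2L_p\Delta_\kappa)$, the algorithm's constants are

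$$\sigma_{\mathrm P}:=4N^2L_p+K_{\mathfrak b},\qquad\sigma_{\mathrm B}:=2N/\overline\gamma+NL_p(8N+1)+K_{\mathfrak b}.$$

For the analysis, we also set $\sigma_{\mathrm C}:=N/\overline\gamma+4N^2L_p\le\sigma_{\mathrm B}$.

**Algorithm 1 (MOVE; Anonymous, 2026).** In each episode $t$:

1. Compute the estimates and radii of Section 4.3.
2. Select an optimal plan for **P3**.
3. Publish $\widehat\lambda_t$, offer the plan's reward, and signal by (6) until the episode ends.
4. Add the observed path to the counts.

Any fallback may be used if **P3** is infeasible. Theorem 1 excludes this case on the event (4).

## 5 Theoretical Analysis

We compare the benchmark with a plan, and then the selected plan with its execution. Set $\theta_{\mathrm C}:=C^*/\overline\gamma$ and $\theta_{\mathrm P}:=\theta_{\mathrm B}:=0$. Write $\widehat{\mathbb E}_t$ and $\widehat F_t^k$ for the planning expectation and scores of the plan selected in episode $t$.

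### 5.1 Grid Approximation Guarantee

**Theorem 1.** *On the event (4), **P3** is feasible in every episode, and*

$$\widehat{\mathbb E}_t[\widehat F_t^k-NW_t]\le\theta_k+\sigma_kh,\qquad k\in\{\mathrm C,\mathrm P,\mathrm B\}.\tag{7}$$

The proof averages the local errors of Lemma 2 under the planning law of the comparator. The bonus is an expectation under that same law, so it covers them directly.

### 5.2 Online Learning Guarantee

**Theorem 2.** *Under Assumption 1, for every $h>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\big[\bar{\mathbb E}_t\widehat F_t^k-\theta_k\big]_+\le250\,c_\kappa^2N^2|\mathcal X|\sqrt{Tm\log\frac{32T|\mathcal X|m}{\delta}}+\sigma_kTh\tag{8}$$

*for all $k\in\{\mathrm C,\mathrm P,\mathrm B\}$. The three left sides are at least $R_T/\overline\gamma$, $V_T^{\mathrm P}/(1+q_{\min})$, and $V_T^{\mathrm B}/\overline\gamma$, respectively. In particular,*

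$$\max\{R_T,V_T^{\mathrm P},V_T^{\mathrm B}\}\le\widetilde O\big(N^2|\mathcal X|\sqrt{Tm\log(1/\delta)}\big)+O(Th).$$

The last display is Theorem 2 of Anonymous (2026). As there, $\overline\gamma$, $L_p$, and $\Delta_\kappa$ are treated as constants, and the coefficient of $Th$ may depend on $N$. Our coefficients of $Th$ equal the original ones for the two violations, and the coefficient for regret is smaller by $\overline\gamma K_{\mathfrak b}$. Taking $h=T^{-1/2}$ makes all three measures $\widetilde O(\sqrt T)$.

## 6 Conclusion

The MOVE guarantee follows from a matching at each state, two comparisons of path laws, and standard concentration. The matching is the only approximation step specific to persuasion. Once the bonus is treated as part of a path function, the payment bound and both constraint bounds follow from the same calculation.

## A Appendix

### A.1 Proof of Lemma 1

A path is generated by $2N$ draws, alternately of a pair $(\tau,a)$ and of a next state, with a fixed dummy symbol drawn after termination. Let $Q_i$ and $Q_i'$ be the two conditional laws of draw $i$ given the earlier draws. The path laws satisfy

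$$\mathbb P-\mathbb P'=\sum_{i=1}^{2N}Q_1\cdots Q_{i-1}\,(Q_i-Q_i')\,Q'_{i+1}\cdots Q'_{2N}.$$

Take absolute values and sum over paths. The trailing factors sum to one, and the leading factors give an expectation under $\mathbb P$. Hence $\|\mathbb P-\mathbb P'\|_1\le\mathbb E\sum_i\|Q_i-Q_i'\|_1$, which is the expected sum in the lemma. Subtracting the midpoint of the interval from $f$ gives $|\mathbb Ef-\mathbb E'f|\le\frac D2\|\mathbb P-\mathbb P'\|_1$. ∎

### A.2 Proof of Lemma 2

Fix a signal $s$, and let $\bar\kappa_s$ be its expected cost under the original prior $\nu$. By Bayes' rule,

$$\sum_\tau\nu(\tau)\rho(s\mid\tau)\,(\kappa(\tau)-\bar\kappa_s)=0.\tag{9}$$

Start from the vector $z_s(\tau):=\widehat\nu(\tau)\rho(s\mid\tau)$. While mass remains on both a condition cheaper than $\bar\kappa_s$ and one more expensive than $\bar\kappa_s$, take the posterior on these two conditions whose expected cost is $\bar\kappa_s$. Subtract the largest multiple of it that keeps the vector nonnegative.

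Each step empties a coordinate, so the process stops. Each step also preserves the inner product of the vector with $\kappa-\bar\kappa_s$. On the support of the final remainder $r_s$, the function $\kappa-\bar\kappa_s$ does not change sign. Therefore

$$\sum_\tau r_s(\tau)|\kappa(\tau)-\bar\kappa_s|=\Big|\sum_\tau z_s(\tau)(\kappa(\tau)-\bar\kappa_s)\Big|\le\Delta_\kappa\sum_\tau|\widehat\nu(\tau)-\nu(\tau)|\,\rho(s\mid\tau),$$

where the inequality follows by subtracting (9).

Write $r_s$ as a combination of point masses, and split each subtracted posterior between its adjacent grid points. This gives $z_s=\sum_{\mu\in\mathcal Q_h}w_s(\mu)\mu$ with $w_s\ge0$. Since $\sum_sz_s=\widehat\nu$, the weights $\phi:=\sum_sw_s$ form a distribution with mean $\widehat\nu$. Splitting moves expected costs by at most $h$, so

$$\sum_{s,\mu}w_s(\mu)\,|\kappa(\mu)-\bar\kappa_s|\le\Delta_\kappa\|\widehat\nu-\nu\|_1+h.$$

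Let $g':=\sum_{s,\mu}w_s(\mu)\,\mu\otimes\beta(\gamma,\bar\kappa_s)=\sum_sz_s\otimes\beta(\gamma,\bar\kappa_s)$. The $L_1$ distance between two Bernoulli laws is twice the difference of their means. Assumption 1 thus gives

$$\|\widehat g-g'\|_1\le2L_p\sum_{s,\mu}w_s(\mu)\big(h+|\kappa(\mu)-\bar\kappa_s|\big)\le2L_p\Delta_\kappa\|\widehat\nu-\nu\|_1+4L_ph.$$

Finally, $g'$ is obtained from $g$ by replacing the leading factor $\nu(\tau)$ in (2) with $\widehat\nu(\tau)$. Hence $\|g'-g\|_1=\|\widehat\nu-\nu\|_1$, and the triangle inequality completes the proof. ∎

### A.3 Proof of Lemma 3

We use two classical inequalities.

- **Hoeffding (1963).** The average of $r$ independent variables in $[-1,1]$ exceeds its mean by $u>0$ with probability at most $e^{-ru^2/2}$.
- **Azuma (1967).** A sum of $T$ martingale differences bounded in absolute value by $M$ exceeds $M\sqrt{2T\log(1/\alpha)}$ with probability at most $\alpha$.

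A *row* $j$ of layer $n$ is either a state $x\in\mathcal X_n$, with $d_j:=m$ possible conditions, or, when $n<N-1$, a triple $(x,\tau,a)$ with $d_j:=|\mathcal X_{n+1}|+1$ possible successors. There are at most $3m|\mathcal X|$ rows, and an episode visits each at most once.

**Confidence.** Draw $T$ independent outcomes for each row in advance, and reveal one at each visit. The $L_1$ norm is a maximum over $2^{d_j}$ sign vectors. By Hoeffding's inequality, the empirical law of the first $r$ outcomes therefore has error above $\sqrt{2d_j\ell_0/r}$ with probability at most

$$(2e^{-\ell_0})^{d_j}\le\frac{\delta}{8T|\mathcal X|m}.$$

A union bound over rows and $1\le r\le T$ costs at most $3\delta/8$. Smoothing mixes the empirical prior with the uniform law at weight $m/(r+m)$, which moves it by at most $2m/(r+m)$. Unvisited rows have radius $2$, and no error exceeds $2$. This proves (4) outside an event of probability at most $3\delta/8$.

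**Summation.** After $r$ visits, the radius of row $j$ is at most $2\sqrt{d_j\ell/(1\vee r)}$. This is immediate for $\epsilon_t$ and for $r=0$. For $\eta_t$ with $r\ge1$, use $2m/(r+m)\le\sqrt{m/r}$ and $\sqrt{2\ell}+1\le2\sqrt\ell$, the latter because $\ell>3$.

Let $\omega_t$ be the realized path in episode $t$, and let $M_j$ be the total number of visits to row $j$. The weights in (3) are at most $2c_\kappa$, and $\sum_{r=0}^{M-1}(1\vee r)^{-1/2}\le2\sqrt M$. Thus

$$\sum_tW_t(\omega_t)\le8c_\kappa\sqrt\ell\,\sum_j\sqrt{d_jM_j}.$$

The rows of layer $n$ satisfy $\sum_jM_j\le2T$ and

$$\sum_jd_j\le m|\mathcal X_n|\,(2|\mathcal X_{n+1}|+3)\le3m\,(|\mathcal X_n|+|\mathcal X_{n+1}|)^2.$$

Applying Cauchy–Schwarz within each layer gives

$$\sum_tW_t(\omega_t)\le8c_\kappa\sqrt{6Tm\ell}\,\sum_{n=0}^{N-1}(|\mathcal X_n|+|\mathcal X_{n+1}|)\le40c_\kappa|\mathcal X|\sqrt{Tm\ell}.$$

The function $W_t$ is determined before episode $t$. By (3), the terms $\bar{\mathbb E}_tW_t-W_t(\omega_t)$ are therefore martingale differences bounded by $6c_\kappa N$. With probability at least $1-\delta/2$, their sum is at most

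$$6c_\kappa N\sqrt{2T\log(2/\delta)}\le10c_\kappa|\mathcal X|\sqrt{Tm\ell}.$$

Adding the last two bounds proves (5). The total failure probability is less than $\delta$. ∎

### A.4 Proof of Theorem 1

Fix $t$ and a feasible mechanism $\pi=(\gamma,\rho)$. Let $\mathbb E^\pi$ and $F^k$ be its expectation and scores in the true model with $\lambda$ published. Choose $\widehat\gamma\in\Gamma_h$ within $h$ of $\gamma$, and take $\widetilde P=P$, which (4) allows. At each state, obtain $\phi_x$ from Lemma 2 with $\nu=\lambda_x$ and $\widehat\nu=\widehat\lambda_{t,x}$. We claim that this plan satisfies

$$\widehat{\mathbb E}[\widehat F^k-NW_t]\le\mathbb E^\pi F^k+\sigma_kh,\qquad k\in\{\mathrm C,\mathrm P,\mathrm B\}.\tag{10}$$

Since $x_0$ is fixed, the first arrival's contribution to $F^k$ varies by at most $1$. Each later contribution lies in $[-1,1]$, so $F^k$ takes values in an interval of length $2N-1$. Lemma 1, with errors averaged under the planning law, and Lemma 2 give

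$$\widehat{\mathbb E}F^k-\mathbb E^\pi F^k\le\big(N-\tfrac12\big)\,\widehat{\mathbb E}\sum_n\big(c_\kappa\eta_t(x_n)+4L_ph\big)\le\big(N-\tfrac12\big)\big(\widehat{\mathbb E}W_t+4NL_ph\big).\tag{11}$$

This proves (10) for $k=\mathrm P$, because $\widehat F^{\mathrm P}=F^{\mathrm P}$ and $\sigma_{\mathrm P}\ge4N^2L_p$.

For $k\in\{\mathrm C,\mathrm B\}$, the score also changes. The factor $\gamma/\overline\gamma$ moves by at most $h/\overline\gamma$, and the response $p(\gamma,\kappa(\lambda_x))$ moves by at most $L_p(h+\Delta_\kappa\eta_t(x))$. Since $L_p\Delta_\kappa\le c_\kappa/2$, every path satisfies

$$\widehat F^k-F^k\le\tfrac12W_t+(N/\overline\gamma+NL_p)h.$$

Taking expectations and adding (11) yields

$$\widehat{\mathbb E}\widehat F^k-\mathbb E^\pi F^k\le N\,\widehat{\mathbb E}W_t+(N/\overline\gamma+4N^2L_p-NL_p)h.$$

The coefficient of $h$ is at most $\sigma_{\mathrm C}\le\sigma_{\mathrm B}$, which proves (10).

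Feasibility of $\pi$ means $\mathbb E^\pi F^{\mathrm P}\le0$ and $\mathbb E^\pi F^{\mathrm B}\le0$, so our plan is feasible for **P3**. The selected plan satisfies the same two constraints and has an objective at least as small. Taking the infimum over feasible $\pi$ proves (7). ∎

### A.5 Proof of Theorem 2

Work on the event of Lemma 3 and fix $t$. Planning and execution use the same reward, signaling rule, and published prior. They therefore have the same scores, and their local laws differ only in the leading factor of (2). At state $x$, these laws are at distance $\|\lambda_x-\widehat\lambda_{t,x}\|_1\le\eta_t(x)$. Their transition rows are at distance at most $2\epsilon_t$, since both kernels belong to $\mathcal P_t$. The sum of the local errors along any path is thus at most $W_t$.

The function $\widehat F_t^k-NW_t$ takes values in $[-N-6c_\kappa N^2,\,N]$. Apply Lemma 1 to it, with errors averaged under the executed law, and then apply Theorem 1:

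$$\begin{aligned}
\bar{\mathbb E}_t\widehat F_t^k
&=\bar{\mathbb E}_t[\widehat F_t^k-NW_t]+N\,\bar{\mathbb E}_tW_t\\
&\le\widehat{\mathbb E}_t[\widehat F_t^k-NW_t]+(2N+3c_\kappa N^2)\,\bar{\mathbb E}_tW_t\\
&\le\theta_k+\sigma_kh+5c_\kappa N^2\,\bar{\mathbb E}_tW_t.
\end{aligned}$$

Subtract $\theta_k$, take positive parts, and sum using (5). This proves (8). By (1), the quantities $\bar{\mathbb E}_t\widehat F_t^k-\theta_k$ for $k=\mathrm C,\mathrm P,\mathrm B$ are

$$\frac{\bar C_t-C^*}{\overline\gamma},\qquad\frac{q_{\min}\bar A_t-\bar J_t}{1+q_{\min}},\qquad\frac{\bar B_t}{\overline\gamma}.$$

The bounds on $R_T$, $V_T^{\mathrm P}$, and $V_T^{\mathrm B}$ follow because the positive part of a sum is at most the sum of the positive parts. ∎
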